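# Exact convergence rates of the projected matrix Kendall's tau in matrix elliptical factor models

Claude

*Autonomous unpublished manuscript*

He, Wang, Yu, Zhou and Zhou use the matrix Kendall's tau to estimate the loading spaces of a matrix elliptical factor model without moment conditions. They propose to sharpen the estimator by projecting the data first, and leave its analysis open. We give this analysis for $T$ independent $p_1\times p_2$ observations with strong factors and well-conditioned separable noise. The answer depends on the number $k=k_1k_2$ of scalar factors.

If $k\ge3$, the proposal attains, for every radial law, the rate known for projected principal components under light tails. If $k=1$, $p_2\log^2p_2=o(p_1^2)$ and $1\ll T\ll p_2^{1/4}$, its error has the same limit law as that of a single projected observation, even for Gaussian data. Under the same condition on $p_1,p_2$, and for $\log p_2\ll T\ll p_1^2p_2$, we find the exact order of the error for every $k$ and every fixed radial law. This gives necessary and sufficient conditions for the oracle rate $1/(Tp_2)$, and for $k\le2$ they include moment conditions. Leaving the denominator of the kernel unprojected restores the light-tailed rate for all $k$.

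## 1 Introduction

Two ideas are widely used in matrix factor analysis. Self-normalization, as in Kendall's tau, removes the need for moments. Projection onto an estimated column loading space removes most of the noise before the row loadings are estimated. One would like to have both benefits at once. However, the noise that projection removes is also what keeps the denominator of Kendall's kernel away from zero. In this article we determine how far projection can improve the matrix Kendall's tau, and when it makes the estimator worse.

### 1.1 Literature Review on Related Works

The multivariate Kendall's tau goes back to Choi and Marden (1998) and Marden (1999). Han and Liu (2018) used it for high-dimensional principal components, and He et al. (2022) for vector factor models. The matrix factor model is due to Wang, Liu and Chen (2019), and its elliptical version to Li et al. (2022).

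He et al. (2025) introduced the matrix Kendall's tau and the associated Matrix-type Robust Two Step (MRTS) estimator. Their Theorem 3.1 bounds its squared error for the row loading space by
$$O_p\Big(\frac1{Tp_2}+\frac1{p_1^2}\Big).\tag{1.1}$$
For weakly dependent noise with eight moments, the projected estimator (PE) of Yu et al. (2022, Corollary 3.1) satisfies the better bound
$$O_p\Big(\frac1{Tp_2}+\frac1{p_1^2p_2^2}+\frac1{T^2p_1^2}\Big).\tag{1.2}$$
We call $1/(Tp_2)$ the oracle rate, since it is the rate of Gaussian least squares when the factors and column loadings are known. Projection has also been combined with the Huber loss, under moment conditions (He et al., 2024).

After their Theorem 3.1, He et al. (2025) suggest that projection can improve (1.1). Their Section 6 specifies a projected matrix Kendall's tau and leaves its theory for future work. We are not aware of a later analysis of this estimator.

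Some limitations of sign statistics are known. Magyar and Tyler (2014) show that the spatial sign covariance matrix is asymptotically less efficient than Tyler's estimator. That comparison concerns the constant in a root-$T$ limit in fixed dimension. Cen, Yan and Cho (2026) give an example in which spatial signs fail under a dominant factor and anomalous observations. The loss found here is a loss of rate, and it occurs without contamination.

Our limit law rests on an identity for dependent Gaussian ratios, conjectured by Drton and Xiao (2016) and proved by Pillai and Meng (2016).

### 1.2 Contributions and Paper Organization

All results assume independent, jointly elliptical observations, strong factors and well-conditioned separable noise. The first two also assume $p_2\log^2p_2=o(p_1^2)$.

Firstly, we prove a lower bound for a class of estimators when $k_1=k_2=1$. Take any weighted average of Kendall's kernel over $o(\sqrt{p_2})$ linear combinations of the projected observations, with weights and coefficients depending at most on the radial variables. Its leading eigenvector has the limiting error law of one observation, even when the true column loading is used. For the proposal of He et al. (2025), this means the loss of a full factor $T$ relative to (1.1) when $1\ll T\ll p_2^{1/4}$ and $p_1\asymp p_2$.

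Secondly, for $\log p_2\ll T\ll p_1^2p_2$ we give matching upper and lower bounds in probability, for all factor numbers and every fixed radial law. The oracle rate holds for all such laws if and only if $k_1k_2\ge3$.

Thirdly, we prove (1.2) with no moment condition and no restriction on the relative growth of $T,p_1,p_2$. It holds for the original proposal when $k_1k_2\ge3$, and for a simple modification in all cases.

Section 2 defines the estimators and the quantity that governs their error. Section 3 states the theorems, and Section 4 concludes. The proofs are in the supplementary materials. The article is theoretical and reports no numerical experiments.

We write $|A|$ for the Frobenius or Euclidean norm and $\|A\|$ for the spectral norm. Put $k=k_1k_2$, $m=\min(p_1,p_2)$ and $d=k+p_1p_2$. The symbol $\operatorname{Ave}$ denotes the average over $1\le t<u\le T$. The relations $\lesssim$ and $\asymp$ hold up to constants not depending on $T,p_1,p_2$. We write $X\asymp_p a$ if both $X/a$ and $a/X$ are $O_p(1)$.

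## 2 Methodology

### 2.1 Matrix Elliptical Factor Model

Let $R$ be $p_1\times k_1$ and $C$ be $p_2\times k_2$. We observe
$$X_t=RF_tC^\top+E_t,\qquad (F_t,E_t)=s_t\omega_t\big(G_t,\ \Sigma^{1/2}Z_t\Omega^{1/2}\big),\qquad t=1,\dots,T.\tag{2.1}$$
The matrices $G_t$ and $Z_t$ have independent standard normal entries, and $s_t>0$. We call the law of $s_t$ the radial law. Either of the following conventions may be used:
$$\omega_t=\sqrt d\,\big(|G_t|^2+|Z_t|^2\big)^{-1/2}\qquad\text{or}\qquad\omega_t=1 .$$
The first is the general model of He et al. (2025), with their radius equal to $\sqrt d\,s_t$. The second parametrizes its subfamily of normal scale mixtures. There $s_t=1$ gives Gaussian data, and $s_t^2\sim\nu/\chi^2_\nu$ gives the joint $t_\nu$ distribution.

Let $U$ be an orthonormal basis of the column space of $R$, and put $P=I-UU^\top$. If an estimator $\hat R$ has orthonormal basis $\hat U$, its loss is
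$$\mathcal D^2(\hat R,R)=|P\hat U|^2/k_1 .$$
The loss for $C$ is defined in the same way. We treat row loadings only, since column loadings follow by transposition.

### 2.2 Projected Matrix Kendall's tau

Put $\kappa(Y)=YY^\top/|Y|^2$. Let $\hat V$ consist of the leading $k_2$ orthonormal eigenvectors of the column matrix Kendall's tau
$$\hat K_c=\operatorname{Ave}\ \kappa\big((X_t-X_u)^\top\big).$$
Define
$$\tilde K=\operatorname{Ave}\frac{(X_t-X_u)\hat V\hat V^\top(X_t-X_u)^\top}{|(X_t-X_u)\hat V|^2},\qquad
\check K=\operatorname{Ave}\frac{(X_t-X_u)\hat V\hat V^\top(X_t-X_u)^\top}{|X_t-X_u|^2}.$$
Let $\tilde R$ and $\check R$ be $\sqrt{p_1}$ times their leading $k_1$ eigenvectors. The estimator $\tilde R$ is the proposal of He et al. (2025). The modification $\check R$ keeps the original denominator. Normalizing by a quantity that does not vanish with the factors is in the spirit of Ding and Zheng (2024). Neither estimator splits the sample.

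Our first lower bound covers the larger class
$$K_w=\sum_{j=1}^n w_j\,\kappa\Big(\sum_{t=1}^Tc_{jt}X_t\hat V\Big).\tag{2.2}$$
Here $n$ is deterministic, $w$ is a probability vector, and each $(c_{jt})_{t\le T}$ is nonzero. The weights and coefficients may be arbitrary functions of $(s_1,\dots,s_T)$. Let $R_w$ be the corresponding loading estimator. The class contains $\tilde K$, its incomplete and radially reweighted versions, and the spatial sign covariance of the projected data centered at zero or at the sample mean.

### 2.3 The Inflation Factor

After projection, the denominator of the kernel is roughly proportional to $|F_t-F_u|^2$. The function $|x|^{-2}$ is integrable near the origin of $\mathbb R^k$ only when $k\ge3$. This suggests that small factor differences matter when $k\le2$. The following quantity captures the part of their effect that depends on the radial law.

**Definition 2.1.** Let
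$$\Psi=\mathbb E\Big[\frac{|G_1|}{|G_1|^2+p_2^{-1}+(s_2/s_1)^2}\ \Big|\ G_1,s_1\Big].$$
The inflation factor $q=q(T,p_2)$ is the positive solution of
$$q=1+\mathbb E\min(\Psi^2,\,Tq).$$

The solution exists and is unique, because $1/q+\mathbb E\min(\Psi^2/q,T)$ decreases continuously and strictly from $\infty$ to $0$. Put $W=s_1/\max(s_2,s_3)$.

**Proposition 2.1.** Fix the radial law and let $T,p_2\to\infty$.

1. We have $q\lesssim\min(T,\sqrt{p_2})$ if $k=1$, $q\lesssim\log\min(T,p_2)$ if $k=2$, and $q\asymp1$ if $k\ge3$.
2. For $k=1$, $q$ is bounded if $\mathbb EW<\infty$, and $q\to\infty$ otherwise. For $k=2$, the same holds with $\mathbb E\log^+W$ in place of $\mathbb EW$.
3. If $k=2$ and $\mathbb Es_1^{-2}<\infty$, then $q\asymp1+\mathbb E\log^+\min(s_1,T,p_2)$.
4. If $k=1$ and $s_1^2\sim\nu/\chi_\nu^2$, then
$$q\asymp\begin{cases}1,&\nu>1,\\ \log\min(T,p_2),&\nu=1,\\ \min\big\{T^{(1-\nu)/(1+\nu)},\ p_2^{(1-\nu)/2}\big\},&0<\nu<1.\end{cases}$$

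## 3 Theoretical Analysis

**Assumption A (Joint Elliptical Model).** Model (2.1) holds with $k_1,k_2\ge1$ fixed and $p_1,p_2\to\infty$. The pairs $(G_t,Z_t)$ are i.i.d. The $s_t$ are i.i.d. and independent of them.

**Assumption B (Strong Factors).** The eigenvalues of $R^\top R/p_1$ and $C^\top C/p_2$ are bounded away from zero and infinity.

**Assumption C (Regular Noise).** The eigenvalues of $\Sigma$ and $\Omega$ are bounded away from zero and infinity.

**Assumption D (Balanced Dimensions).** $p_2\log^2p_2=o(p_1^2)$.

Assumptions A–C are implied by those of He et al. (2025). Assumption D is used for the exact results and holds, for example, when $p_1\asymp p_2$. The radial law may change with $T,p_1,p_2$ unless we say that it is fixed.

Our first result shows that averaging may bring no gain at all.

**Theorem 3.1.** Suppose Assumptions A–D hold with $k_1=k_2=1$, and put
$$\sigma^2=\frac{\operatorname{Tr}(\Sigma)\,C^\top\Omega C}{|R|^2|C|^4}\asymp\frac1{p_2}.$$
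In (2.2), let $T$ be arbitrary, let $n=o(\sqrt{p_2})$, and let $\hat V$ be any random unit vector with $\mathcal D^2(\hat V,C)=O_p(1/m)$. Then
$$\sigma^{-2}\,\mathcal D^2(R_w,R)\ \xrightarrow{d}\ 1/\chi_1^2 .$$
In particular, this limit holds for the one-observation estimator $X_1C$. It also holds for $\tilde R$ when $T\to\infty$ and $T=o(p_2^{1/4})$.

For example, take Gaussian data with $p_1=p_2=p$ and $T\asymp p^{1/5}$. By (1.1), MRTS has squared error $O_p(1/(Tp))$. Projection raises this to exact order $1/p$. Neither knowledge of $C$ nor reweighting by the radii changes even the limit law.

The next theorem gives the order of the error for general $k$ and a wide range of $T$.

**Theorem 3.2.** Suppose Assumptions A–D hold, the radial law is fixed, $\log p_2=o(T)$ and $T=o(p_1^2p_2)$. Then
$$\mathcal D^2(\tilde R,R)\ \asymp_p\ \frac{q}{Tp_2}+\frac{\mathbf 1\{k=1\}}{p_2+T^2\sqrt{p_2}} .$$

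Combining it with Proposition 2.1 gives the following characterization.

**Corollary 3.1.** Under the conditions of Theorem 3.2, $\mathcal D^2(\tilde R,R)=O_p(1/(Tp_2))$ if and only if one of the following holds:

- $k\ge3$;
- $k=2$ and $\mathbb E\log^+W<\infty$;
- $k=1$, $\mathbb EW<\infty$ and $p_2=O(T^2)$.

Since $\mathbb EW=\mathbb Es_1\cdot\mathbb E[1/\max(s_2,s_3)]$, the one-factor case requires a finite mean. Table 1 lists special cases. Its Gaussian rows also show that the threshold $n=o(\sqrt{p_2})$ in Theorem 3.1 has the right order: the squared error is $o_p(1/p_2)$ once $T^2\gg\sqrt{p_2}$.

**Table 1.** Exact order of $\mathcal D^2(\tilde R,R)$ under the conditions of Theorem 3.2. In this range the PE bound (1.2) has order $1/(Tp_2)$.

| $k$ | Distribution | Sample size | Exact order |
|---|---|---|---|
| $\ge3$ | any | any | $1/(Tp_2)$ |
| $2$ | $\mathbb Es_1^{-2}<\infty$ | any | $\{1+\mathbb E\log^+\min(s_1,T,p_2)\}/(Tp_2)$ |
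| $1$ | any | $T\le p_2^{1/4}$ | $1/p_2$ |
| $1$ | Gaussian, or $t_\nu$ with $\nu>1$ | $p_2^{1/4}\le T\le p_2^{1/2}$ | $1/(T^2\sqrt{p_2})$ |
| $1$ | Gaussian, or $t_\nu$ with $\nu>1$ | $T\ge p_2^{1/2}$ | $1/(Tp_2)$ |
| $1$ | $t_1$ | $T\ge p_2$ | $(\log p_2)/(Tp_2)$ |
| $1$ | $t_\nu$ with $\nu<1$ | $T\ge p_2$ | $1/(Tp_2^{(1+\nu)/2})$ |

The loss is therefore not confined to short samples. If $T=p_1=p_2=p$ and $k=1$, MRTS has squared error $O_p(p^{-2})$ under every $t_\nu$ distribution. Projection changes this to $p^{-2}\log p$ for Cauchy data, and to $p^{-(3+\nu)/2}$ when $\nu<1$.

Our last theorem is the positive counterpart. It does not need Assumption D.

**Theorem 3.3.** Suppose Assumptions A–C hold and $T\to\infty$. Then, for all $k\ge1$,
$$\mathcal D^2(\check R,R)=O_p\Big(\frac1{Tp_2}+\frac1{p_1^2p_2^2}+\frac1{T^2p_1^2}\Big).$$
If $k\ge3$, the same bound holds for $\tilde R$.

## 4 Conclusion and Discussion

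The improvement anticipated by He et al. (2025) holds in full when there are at least three scalar factors. With one or two factors, projecting inside Kendall's kernel can lower the rate and bring back moment conditions. Such factor numbers occur in practice: their portfolio example selects $(1,1)$ and $(1,2)$, although its dimensions are far from the regime of Theorem 3.1. The estimator $\check R$ avoids the loss.

Our lower bounds concern the estimators specified above and are not minimax bounds. We do not claim that the last two terms in Theorem 3.3 are necessary. Exact rates outside the range of Theorem 3.2, and serially dependent observations, are not treated.

## References

Cen, Z., Yan, H. and Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.

Choi, K. and Marden, J. (1998). A multivariate version of Kendall's $\tau$. *J. Nonparametr. Stat.* 9, 261–293.

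Ding, Y. and Zheng, X. (2024). Sub-Gaussian high-dimensional covariance matrix estimation under elliptical factor model with $2+\epsilon$th moment. arXiv:2406.18347.

Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli* 22, 38–59.

Han, F. and Liu, H. (2018). ECA: high-dimensional elliptical component analysis in non-Gaussian distributions. *J. Amer. Statist. Assoc.* 113, 252–268.

He, Y., Kong, X., Yu, L. and Zhang, X. (2022). Large-dimensional factor analysis without moment constraints. *J. Bus. Econom. Statist.* 40, 302–312.

He, Y., Kong, X., Yu, L., Zhang, X. and Zhao, C. (2024). Matrix factor analysis: from least squares to iterative projection. *J. Bus. Econom. Statist.* 42, 322–334.

He, Y., Wang, Y., Yu, L., Zhou, W. and Zhou, W.-X. (2025). A new non-parametric Kendall's tau for matrix-valued elliptical observations. *Bernoulli*. Numbering refers to arXiv:2207.09633.

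Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Li, Z., He, Y., Kong, X. and Zhang, X. (2022). Manifold principle component analysis for large-dimensional matrix elliptical factor model. arXiv preprint.

Magyar, A. F. and Tyler, D. E. (2014). The asymptotic inadmissibility of the spatial sign covariance matrix for elliptically symmetric distributions. *Biometrika* 101, 673–688.

Marden, J. (1999). Some robust estimates of principal components. *Statist. Probab. Lett.* 43, 349–359.

Pillai, N. S. and Meng, X.-L. (2016). An unexpected encounter with Cauchy and Lévy. *Ann. Statist.* 44, 2089–2097.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *J. Econometrics* 208, 231–248.

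Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. *J. Econometrics* 229, 201–217.

---

# Supplementary Materials

We first collect notation and elementary facts.

**Radial integrals.** For $y\ge1$, let $L_1(y)=y$, $L_2(y)=1+\log y$, and $L_k(y)=1$ for $k\ge3$. Put $\Lambda=L_k(\sqrt{p_2})$. Suppose $\xi$ has a bounded density on $\mathbb R^k$ and $G$ is standard normal there. Polar coordinates give
$$\mathbb E\min(|\xi|^{-2},y^2)\lesssim L_k(y),\qquad \mathbb E\min(|\xi|^{-1},y)\lesssim1+\log y,\qquad \mathbb E\big[|G|^{-2};|G|\ge1/y\big]\asymp L_k(y).\tag{S.1}$$

**Normalized signal and noise.** Put
$$S_t=\frac{RG_tC^\top}{\sqrt{p_1p_2}},\qquad N_t=\frac{\Sigma^{1/2}Z_t\Omega^{1/2}}{\sqrt{p_1p_2}},\qquad D_t=S_t+N_t .$$
We drop the index for a generic copy. Let $V_0$ be an orthonormal basis of the column space of $C$. Call a deterministic $p_2\times k_2$ matrix $V$ with orthonormal columns *admissible* if $|VV^\top-V_0V_0^\top|\to0$. For such a $V$, put
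$$A_t=U^\top S_tV,\qquad B_t=PN_tV,\qquad \epsilon^2=\mathbb E|B_t|^2\asymp1/p_2 .$$
Then $A_t$ is the image of $G_t$ under a linear map of $\mathbb R^k$ whose singular values are bounded away from zero and infinity. It is independent of $N_t$.

Standard bounds for chi-square variables and Gaussian matrices show that each of
$$\sqrt m\,\|N\|,\quad \sqrt{p_2}\,|NV|,\quad \sqrt d\,|U^\top NV|,\quad \epsilon/|B|,\quad \sqrt{p_1}\,\big(|B|^2/\epsilon^2-1\big),\quad |D|,\quad 1/|D|\tag{S.2}$$
has bounded moments of any fixed order for large $p_1,p_2$. Also $|DV|^2=|A+U^\top NV|^2+|B|^2$. Applying (S.1) conditionally on $N$ therefore gives
$$\mathbb E\big[|DV|^{-2}\mid N\big]\lesssim\Lambda\,(1+\epsilon/|B|)^2,\qquad \mathbb E\big[|DV|^{-1}\mid N\big]\lesssim(\log p_2)(1+\epsilon/|B|).\tag{S.3}$$

**Kernels.** Define
$$h(Y)=P\kappa(Y)U,\qquad \check h(D,V)=PDVV^\top D^\top U/|D|^2 .$$
Since $Y/|Y|$ and $Y'/|Y'|$ differ by at most $2|Y-Y'|/|Y|$ in norm,
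$$|\kappa(Y)-\kappa(Y')|\le4|Y-Y'|/|Y|.\tag{S.4}$$
A matrix-valued U-statistic with symmetric kernel $\zeta$ satisfies (Hoeffding, 1948, applied entrywise)
$$\mathbb E|\operatorname{Ave}\zeta-\mathbb E\zeta|^2\le2\,\mathbb E|\zeta|^2/T.\tag{S.5}$$

**Gaussian copies.** Given the radii, a nontrivial combination $\sum_tc_ts_t\omega_t(G_t,Z_t)$ is spherically symmetric in $\mathbb R^d$ and almost surely nonzero. Rescaling it to an independent $\chi_d$ length makes it standard normal. Thus $\sum_tc_tX_t$ is a positive multiple of a copy $D^*=S^*+N^*$ of $D=S+N$, and this copy is independent of the radii.

This is the distribution-free property of a single kernel evaluation used by Han and Liu (2018) and He et al. (2025). We write $D_j^*$ for the copies arising in (2.2), and $D^*_{tu}$ for those arising from $X_t-X_u$. Copies from disjoint pairs are independent. Our kernels are scale invariant, so they may be evaluated at these copies.

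## A Proof of Proposition

### Proof of Proposition 2.1

Put $f(x)=1+\mathbb E\min(\Psi^2,x^2)$, so that $q=f(\sqrt{Tq})$.

*Part 1.* Since $\Psi\le\min(|G_1|^{-1},\sqrt{p_2})$, (S.1) gives $q\lesssim L_k(\min\{\sqrt{Tq},\sqrt{p_2}\})$. As $L_k(y)\le y$, we get $q\lesssim\sqrt{Tq}$, that is, $q\lesssim T$. The three bounds follow.

*Part 2.* Let $\Psi_0$ be $\Psi$ with the term $p_2^{-1}$ deleted. We have
$$1+\mathbb E\min(\Psi^2,T)\le q\le1+\mathbb E\Psi_0^2 .$$
By monotone convergence, $q\to1+\mathbb E\Psi_0^2\in[1,\infty]$. Moreover,
$$\mathbb E\Psi_0^2=\mathbb E\frac{|G_1|^2}{(|G_1|^2+s_2^2/s_1^2)(|G_1|^2+s_3^2/s_1^2)} .$$
The integrand lies between $\frac14|G_1|^{-2}\mathbf 1\{|G_1|\ge1/W\}$ and $\min(|G_1|^{-2},W^2)$. Hence (S.1) gives $1+\mathbb E\Psi_0^2\asymp\mathbb EL_k(W\vee1)$, which proves the claim.

*Parts 3 and 4.* In both cases $\mathbb Es_2^{-2}<\infty$. For $a,b>0$,
$$\frac{\min(1,s_2^{-2})}{a+b}\le\frac1{a+s_2^2b}\le\frac{\max(1,s_2^{-2})}{a+b}.$$
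Therefore $\Psi\asymp|G_1|/(|G_1|^2+p_2^{-1}+s_1^{-2})$. With $y=\min(s_1,x,\sqrt{p_2})$, this implies
$$|G_1|^{-1}\mathbf 1\{|G_1|\ge1/y\}\ \lesssim\ \min(\Psi,x)\ \lesssim\ \min(|G_1|^{-1},y).$$
So $f(x)\asymp\mathbb EL_k(y\vee1)$. Part 3 follows because $\sqrt T\le\sqrt{Tq}\lesssim T$.

In Part 4, $\mathbb P(s_1>z)\asymp z^{-\nu}$ for $z\ge1$. Thus $q$ has order $1$, $\log\min(Tq,p_2)$ or $\min(Tq,p_2)^{(1-\nu)/2}$ according as $\nu>1$, $\nu=1$ or $\nu<1$. Solving for $q$ finishes the proof. ∎

## B Proof of the Main Theorems

### Proof of Theorem 3.1: the one-observation limit

We use the following result.

> **Pillai and Meng (2016, Theorem 2.2).** Let $y\sim N(0,\Gamma)$, where $\Gamma$ is positive semidefinite with positive diagonal, and let $w$ be a fixed probability vector. Then $\sum_{i,j}w_iw_j\Gamma_{ij}/(y_iy_j)\sim1/\chi_1^2$.

Take $U=R/|R|$ and $V=C/|C|$. Choose the sign of $\hat V$ so that $|\hat V-V|=O_p(m^{-1/2})$. Here $A_t=aG_t$ with $a=|R||C|/\sqrt{p_1p_2}$. Put $\tau=\epsilon/a$. Since $\operatorname{Tr}(P\Sigma)/\operatorname{Tr}(\Sigma)\to1$, we have $\tau/\sigma\to1$.

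Let $\alpha_j\in\mathbb R^T$ be the unit vector in the direction of $(c_{jt}s_t)_t$, and put $y_j=\sum_t\alpha_{jt}G_t$. Given the radii, the $y_j$ are jointly normal with covariances $\alpha_i^\top\alpha_j$. Define
$$\theta=\sum_jw_j\alpha_j\frac{y_j}{y_j^2+\tau^2},\qquad \theta^0=\sum_j\frac{w_j\alpha_j}{y_j}.$$
Apply Lemma C.3(a), and then Lemma C.5 conditionally on the radii. This gives
$$PK_wU=a^{-1}\sum_t\theta_tB_t+O_p\Big(\frac{\log p_2}{m}+\frac{p_2^{1/4}}{\sqrt{p_1p_2}}\Big).$$
By Assumption D, the remainder is $o_p(\tau)$ in norm. Given the radii and the $G_t$, the sum $\sum_t\theta_tB_t$ has the law of $|\theta|B_1$. Also $|B_1|/\epsilon\to1$ in probability. Lemmas C.1 and C.3(c) now yield
$$\mathcal D(R_w,R)/\tau=\{1+o_p(1)\}|\theta|+o_p(1).\tag{B.1}$$

By the Pillai–Meng theorem, $|\theta^0|^2\sim1/\chi_1^2$ exactly, whatever the radii. Furthermore,
$$|\theta-\theta^0|\le\tau^2\sum_jw_j|y_j|^{-3}.$$
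For $\eta>0$, conditionally on the radii,
$$\mathbb P\big(\min_j|y_j|<\eta/n\big)\le\eta,\qquad \mathbb E\big[|y_j|^{-3};|y_j|\ge\eta/n\big]\le n^2/\eta^2 .$$
Consequently, for any $n$,
$$|\theta|=|\theta^0|+O_p(n^2\tau^2).\tag{B.2}$$
When $n=o(\sqrt{p_2})$, (B.1) and (B.2) prove the limit.

The estimator $X_1C$ is the case $n=1$, $\hat V=V$. For $\tilde R$ we have $n=T(T-1)/2$, and Lemma C.2 verifies the condition on $\hat V$. ∎

### Proof of Theorem 3.2: exact rate of $\tilde R$

Take $V$ from Lemma C.2. For $t\ne u$, put
$$\alpha_{tu}=\frac{s_t}{\sqrt{s_t^2+s_u^2}},\qquad A_{tu}=\alpha_{tu}A_t-\alpha_{ut}A_u,\qquad \varphi_{tu}=\frac{\alpha_{tu}A_{tu}}{|A_{tu}|^2+\epsilon^2}.$$
Given the radii, $A_{tu}$ has the law of $A_1$. Define
$$\phi_t=\frac1{T-1}\sum_{u\ne t}\varphi_{tu},\qquad Q=\frac1T\sum_t|\phi_t|^2,\qquad \rho=\mathbf 1\{k=1\}\min\Big(T,\frac{\sqrt{p_2}}T\Big).$$
The asserted rate has order $(q+\rho)/(Tp_2)$.

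**Step 1: reduction to $Q$.** By Lemmas C.2 and C.3(a), replacing $\hat V$ by $V$ changes $P\tilde KU$ by $O_p\{\log p_2/(m\sqrt T)\}$.

Next, linearize each kernel by Lemma C.5, with coefficients $(\alpha_{tu},-\alpha_{ut})$. The linear terms have mean zero, and their average is $2T^{-1}\sum_tB_t\phi_t^\top$. The errors form a U-statistic with mean $\mathbb Eh(DV)$, whose kernel has second moment $O(\Lambda/d)$. By Lemma C.4 and (S.5),
$$\Big|P\tilde KU-\frac2T\sum_tB_t\phi_t^\top\Big|^2=O_p\Big(\frac{\log^2p_2}{Tm^2}+\frac1{p_1^2p_2^2}+\frac{\Lambda}{Tp_1p_2}\Big)=o_p\Big(\frac1{Tp_2}\Big).$$
The last equality uses Assumption D, $\Lambda\le\sqrt{p_2}$ and $T=o(p_1^2p_2)$.

Given all $s_t$ and $G_t$, the linear term is centered matrix normal. Its row covariance is $P\Sigma P/(p_1p_2)$, and its column covariance is $4T^{-2}\sum_t\phi_tV^\top\Omega V\phi_t^\top$. Its squared norm thus has conditional mean of order $Q/(Tp_2)$. The conditional variance divided by the squared mean is $O(1/p_1)$.

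By Lemmas C.1 and C.3(c), and since $q\ge1$, it suffices to prove
$$Q\asymp_p q+\rho.\tag{B.3}$$

**Step 2: $1/Q=O_p(1)$.** Pairing the terms $(t,u)$ and $(u,t)$ gives
$$\sum_t\operatorname{Tr}(A_t^\top\phi_t)=\frac T2\operatorname{Ave}\frac{|A_{tu}|^2}{|A_{tu}|^2+\epsilon^2}=\frac T2\{1+o_p(1)\}.$$
Since $\sum_t|A_t|^2=O_p(T)$, the claim follows from the Cauchy–Schwarz inequality.

**Step 3: $\rho/Q=O_p(1)$.** Let $\psi_t=\mathbb E[\varphi_{tu}\mid s_t,G_t]$. Given $(s_t,G_t)$, the variables $\varphi_{tu}$, $u\ne t$, are i.i.d. By (S.1), $\mathbb E|\varphi_{tu}|^2\lesssim\Lambda$.

By Step 2 and a subsequence argument, we may assume that $k=1$ and $\rho\to\infty$. Then $T\epsilon\to0$. After rescaling $A_t$ and $\epsilon$ by a common factor of order one, we may take $A_t$ standard normal.

Fix $M\ge1$ and put $\delta=\max(\epsilon,M/T^2)$, so that $T\delta\to0$. Choose $b>0$ with $\mathbb P(b\le s_1\le2b)>0$. Call an ordered pair $(t,u)$ *close* if
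$$s_t,s_u\in[b,2b]\qquad\text{and}\qquad\delta\le|A_{tu}|\le2\delta .$$
For such radii, $\alpha_{tu},\alpha_{ut}\ge1/\sqrt5$. A pair is therefore close with probability of order $\delta$. Conditionally on either of its members, this probability is $O(\delta)$.

The number of close pairs thus has mean of order $T^2\delta\ge M$ and variance $O(T^2\delta+T^3\delta^2)$. By Chebyshev's inequality, it is at least half its mean with probability $1-O(1/M+1/T)$. Every close pair satisfies $|\varphi_{tu}|\ge1/(6\delta)$.

Discard a close pair $(t,u)$ if $(t,v)$ is close for some $v\ne u$, or if
$$\delta\,\Big|\sum_{v\ne t,u}\varphi_{tv}\Big|>\frac1{12}.\tag{B.4}$$
The first event has unconditional probability $O(T\delta)=o(1)$. The second also has probability $o(1)$, for the following reasons.

- If $\delta=\epsilon$, the sum equals $(T-2)\psi_t+O_p(\sqrt{T/\epsilon})$. Lemma C.6 gives $|\psi_t|\lesssim1/|G_t|=O_p(1)$. The left side of (B.4) is then $O_p(T\epsilon+\sqrt{T\epsilon})=o_p(1)$.
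- If $\delta=M/T^2$, subadditivity gives $\mathbb E|\sum_v\varphi_{tv}|^{3/4}\le T\,\mathbb E|A_1|^{-3/4}$. The left side of (B.4) is then $O_p(MT^{-2/3})=o_p(1)$.

Given $(s_t,G_t)$, both events are independent of the closeness of $(t,u)$. The expected number of discarded pairs is therefore $o(T^2\delta)$.

Hence, with probability $1-O(1/M)-o(1)$, at least $cT^2\delta$ distinct indices $t$ satisfy $|\phi_t|\ge1/(12T\delta)$. Here $c>0$ does not depend on $M$. On this event,
$$Q\gtrsim\frac1{T\delta}\gtrsim\frac\rho M .$$
Since $M$ is arbitrary, the claim follows.

**Step 4: proof of (B.3).** Conditional independence gives $\mathbb E|\phi_t-\psi_t|^2\lesssim\Lambda/T$. Put $Q'=T^{-1}\sum_t|\psi_t|^2$. The triangle inequality and Lemma C.6 give
$$\big|\sqrt Q-\sqrt{Q'}\big|=O_p\big(\sqrt{\Lambda/T}\big),\qquad 1+Q'\asymp_p q .$$

Suppose first that $k\ge2$, or that $k=1$ and $T^4\ge p_2$. Then $\Lambda/T\lesssim1+\rho$, so $Q=O_p(q+\rho)$. Also $q=O_p(1+\rho+Q)$. Steps 2 and 3 then give $q+\rho=O_p(Q)$.

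Suppose next that $k=1$ and $T^4<p_2$. Then $\rho=T$, and $q\lesssim T$ by Proposition 2.1. The lower bound is Step 3. For the upper bound, write $A_t=aG_t$ with $|a|\asymp1$. The derivation of (B.2) applies to the $n=T(T-1)/2$ differences with $\tau=\epsilon/|a|$. In this case $\theta_t=2a\phi_t/T$ and $n\tau=O(1)$. Hence
$$4a^2Q/T=|\theta|^2=O_p(1).$$
This proves (B.3). ∎

### Proof of Theorem 3.3: convergence rates of $\check R$ and $\tilde R$

Take $V$ from Lemma C.2. Since $PD=PN$,
$$|h(DV)|\le|NV|/|DV|,\qquad |\check h(D,V)|\le|NV|/|D| .$$
By (S.2) and (S.3), the second kernel has second moment $O(1/p_2)$. So does the first when $k\ge3$. By (S.5) and Lemma C.4, the corresponding U-statistics have squared norm
$$O_p\Big(\frac1{Tp_2}+\frac1{p_1^2p_2^2}\Big).$$
By Lemmas C.2 and C.3(b), replacing $V$ by $\hat V$ adds an error with squared norm
$$O_p\Big\{\frac1{Tm}\Big(\frac1{p_2}+\frac1{Tp_1}\Big)\Big\}=O_p\Big(\frac1{Tp_2}+\frac1{T^2p_1^2}\Big).$$
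Lemmas C.1 and C.3(c) complete the proof. ∎

## C Technical Lemmas

Assumptions A–C are in force throughout. In Lemmas C.3–C.6, $V$ is any admissible matrix.

**Lemma C.1.** Let $K$ be symmetric with $\|K-UHU^\top\|=o_p(1)$, where $H$ is positive definite with eigenvalues bounded away from zero and infinity. Let $\hat U$ contain the leading $k_1$ eigenvectors of $K$. Then $|P\hat U|\asymp|PKU|$ with probability tending to one. If $H=I$, then $|P\hat U|=\{1+o_p(1)\}|PKU|$. The same holds for any other deterministic orthonormal frame of fixed rank in place of $U$.

*Proof.* Write $K\hat U=\hat U\Theta$ with $\Theta$ diagonal. Then
$$P\hat U\Theta-(PKP)P\hat U=(PKU)(U^\top\hat U).$$
By Weyl's inequality, the diagonal entries of $\Theta$ are within $o_p(1)$ of the eigenvalues of $H$. Also $\|PKP\|=o_p(1)$. Since $P\hat U=PK\hat U\Theta^{-1}=o_p(1)$, all singular values of $U^\top\hat U$ tend to one in probability. Taking norms in the identity proves both claims. ∎

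**Lemma C.2.** Let $T\to\infty$, and let $\hat V$ be obtained from $\hat K_c$. There is an admissible $V$ with $|VV^\top-V_0V_0^\top|\lesssim m^{-1/2}$ such that, after a rotation of the columns of $\hat V$,
$$|\hat V-V|=O_p\{(Tm)^{-1/2}\}.$$
The rotation does not affect $\tilde K$, $\check K$ or $K_w$.

*Proof.* Put $K_c=\mathbb E\kappa(D^\top)$ and $P_0=I-V_0V_0^\top$. Since $P_0D^\top=P_0N^\top$,
$$\mathbb E|P_0\kappa(D^\top)|^2\le\mathbb E\big(\|N\|^2/|D|^2\big)\lesssim1/m.\tag{C.1}$$
For a unit vector $x$ in the column space of $C$, the Cauchy–Schwarz and Jensen inequalities give
$$x^\top K_cx\ge\frac{(\mathbb E|Dx|)^2}{\mathbb E|D|^2}\ge\frac{(\mathbb E|Sx|)^2}{\mathbb E|D|^2}\gtrsim1 .$$
So $K_c$ has $k_2$ eigenvalues of order one, and by (C.1) the others are $O(m^{-1/2})$.

Let $V$ contain its leading eigenvectors, with $K_cV=VH$. Then $|P_0V|=|P_0K_cVH^{-1}|\lesssim m^{-1/2}$, which is the first assertion.

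Together with (C.1), this shows that the kernel $(I-VV^\top)\kappa(D^\top)V$ has second moment $O(1/m)$. Its mean is zero. By (S.5),
$$|(I-VV^\top)\hat K_cV|=O_p\{(Tm)^{-1/2}\},\qquad \|\hat K_c-VHV^\top\|=o_p(1).$$
Apply Lemma C.1 with the frame $V$. ∎

**Lemma C.3.** Let $\hat V$ be any random $p_2\times k_2$ matrix with orthonormal columns such that $\Delta=\hat V-V$ satisfies $|\Delta|=o_p(1)$.

(a) For the combinations in (2.2),
$$\sum_jw_j|h(D_j^*\hat V)-h(D_j^*V)|=O_p(m^{-1/2}\log p_2)\,|\Delta| .$$

(b) If $k\ge3$, then
$$\operatorname{Ave}|h(D_{tu}^*\hat V)-h(D_{tu}^*V)|=O_p\Big\{\Big(\frac1{p_2}+\frac1{Tp_1}\Big)^{1/2}\Big\}|\Delta| .$$
The same bound holds for $\check h$, for every $k$.

(c) If $k=1$, then $K_w$ satisfies the hypothesis of Lemma C.1 with $H=1$. If $T\to\infty$, then $\tilde K$ and $\check K$ satisfy that hypothesis for every $k$.

*Proof.* Put $J=(C^\top V)^{-1}C^\top\hat V$. Then $\|J-I\|\lesssim|\Delta|$ and $S\hat V=SVJ$. With $Y=DV$,
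$$D\hat V-YJ=N\Delta+NV(I-J),$$
$$h(YJ)-h(Y)=PNV\Big(\frac{JJ^\top}{|YJ|^2}-\frac I{|Y|^2}\Big)Y^\top U .$$
On the event $\|J-I\|\le1/2$, whose probability tends to one, these identities and (S.4) give
$$|h(D\hat V)-h(DV)|\lesssim\frac{|N\Delta|+|NV|\,|\Delta|}{|DV|}.\tag{C.2}$$
Direct subtraction gives the same bound for $\check h$, with $|D|$ in the denominator. These bounds are pathwise, so $\hat V$ may depend on the data.

(a) The right side of (C.2) is at most a constant times $|\Delta|\,\|N\|/|DV|$. By (S.2) and (S.3), $\mathbb E(\|N\|/|DV|)\lesssim m^{-1/2}\log p_2$. Apply Markov's inequality to the weighted sum of these ratios.

(b) Let $\mathcal M=\operatorname{Ave}N_{tu}^{*\top}N_{tu}^*$. By the Cauchy–Schwarz inequality, the average of (C.2) is at most a constant times
$$\big(\operatorname{Ave}|D_{tu}^*V|^{-2}\big)^{1/2}\,\|\mathcal M\|^{1/2}\,|\Delta| .$$
The first factor is $O_p(1)$ when $k\ge3$, by (S.3). Its analogue for $\check h$ is always $O_p(1)$, by (S.2).

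Following Hoeffding (1963), write $\mathcal M$ as an average, over permutations, of means over $T'=\lfloor T/2\rfloor$ disjoint pairs. Convexity and the spectral norm bound for a $T'p_1\times p_2$ Gaussian matrix give
$$\mathbb E\|\mathcal M\|\le\mathbb E\Big\|\frac1{T'}\sum_{t\le T'}N_t^\top N_t\Big\|\lesssim\frac{T'p_1+p_2}{T'p_1p_2}.$$
This proves (b).

(c) Choose a deterministic $\eta\to0$ with $\mathbb P(|\Delta|\le\eta)\to1$. On this event, $|D\hat V-UA|\le\eta|D|+|NV|$. Hence
$$|\kappa(D\hat V)-U\kappa(A)U^\top|\le\min\Big\{2,\ \frac{4(\eta|D|+|NV|)}{|A|}\Big\},$$
$$\frac{|D\hat V\hat V^\top D^\top-UAA^\top U^\top|}{|D|^2}\le\frac{(\eta|D|+|NV|)(|D|+|A|)}{|D|^2}.$$
Both right sides have mean tending to zero. If $k=1$, then $\kappa(A)=1$, which settles the case of $K_w$.

For $\tilde K$ and $\check K$, (S.5) gives the required approximation with $H=\mathbb E\kappa(A)$ and $H=\mathbb E(AA^\top/|D|^2)$, respectively. Both matrices are bounded. For a unit vector $x$, both satisfy $x^\top Hx\gtrsim(\mathbb E|A^\top x|)^2\gtrsim1$, by the Cauchy–Schwarz inequality. ∎

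**Lemma C.4.** We have $|\mathbb Eh(DV)|+|\mathbb E\check h(D,V)|\lesssim1/(p_1p_2)$.

*Proof.* Write $DV=U\bar A+B$, where $\bar A=A+U^\top NV$. The covariance of $\operatorname{Vec}\bar A$ is bounded below. The cross-covariance of $\operatorname{Vec}B$ and $\operatorname{Vec}\bar A$ is $(V^\top\Omega V)\otimes(P\Sigma U)/(p_1p_2)$.

Gaussian regression therefore gives $B=\mathcal L\bar A+B'$. Here $\|\mathcal L\|\lesssim1/(p_1p_2)$, $B'$ is independent of $\bar A$, and $U^\top B'=0$. The matrix
$$h(U\bar A+B')=\frac{B'\bar A^\top}{|\bar A|^2+|B'|^2}$$
is odd in $\bar A$, so it has mean zero. By (S.4), it differs from $h(DV)$ by at most $4\|\mathcal L\|$. This proves the first bound.

For the second, let $x=\operatorname{Vec}D\sim N(0,\Gamma)$. The eigenvalues $\gamma_i$ of $\Gamma$ are at least $c/(p_1p_2)$. By sign symmetry in an eigenbasis, $\mathbb E(xx^\top/|x|^2)=\Gamma\Upsilon$, where $\Upsilon$ is diagonal in that basis. With $z$ standard normal, its entries are
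$$\mathbb E\frac{z_i^2}{\sum_l\gamma_lz_l^2}\le\frac1{p_1p_2\min_l\gamma_l}\lesssim1 .$$
Also $(I\otimes P)\Gamma=\Omega\otimes(P\Sigma)/(p_1p_2)$. If $v_i$ are the columns of $V$, then
$$\mathbb E\check h(D,V)=\sum_{i\le k_2}(v_i^\top\otimes P)\,\Gamma\Upsilon\,(v_i\otimes U).$$
This matrix has $k_1$ columns and spectral norm $O(1/(p_1p_2))$. ∎

**Lemma C.5.** For a deterministic unit vector $\alpha\in\mathbb R^T$, put $A_\alpha=\sum_t\alpha_tA_t$, $B_\alpha=\sum_t\alpha_tB_t$ and
$$e_\alpha=h\Big(\sum_t\alpha_t\omega_tD_tV\Big)-\frac{B_\alpha A_\alpha^\top}{|A_\alpha|^2+\epsilon^2}.$$
Then $(\mathbb E|e_\alpha|)^2\lesssim\Lambda/d$. If $\alpha$ has at most two nonzero entries, then $\mathbb E|e_\alpha|^2\lesssim\Lambda/d$. Both bounds are uniform in $\alpha$.

*Proof.* The argument of $h$ equals $UA_\alpha+B_\alpha+\xi$, where
$$\xi=\sum_t\alpha_t\xi_t,\qquad \xi_t=(\omega_t-1)D_tV+UU^\top N_tV .$$
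Under either convention for $\omega_t$,
$$|\omega_t-1|\le|\omega_t^2-1|\le(1+|G_t|)^2\,\frac{1+\big|d-|Z_t|^2\big|}{|Z_t|^2}.$$
Together with (S.2), this gives $|\xi_t|\le(1+|G_t|)^3\,\Xi_t$, where $\Xi_t$ depends only on $Z_t$ and $\mathbb E\Xi_t^4\lesssim d^{-2}$. The $\xi_t$ are independent and symmetric, so $\mathbb E|\xi|^2\lesssim1/d$.

By (S.4),
$$|e_\alpha|\le\frac{4|\xi|}{(|A_\alpha|^2+|B_\alpha|^2)^{1/2}}+\frac{\big||B_\alpha|^2-\epsilon^2\big|}{|A_\alpha|^2+\epsilon^2}.\tag{C.3}$$
The pair $(A_\alpha,B_\alpha)$ has the law of $(A,B)$. By independence, (S.1) and (S.2), the second term has second moment at most a constant times
$$\frac{\epsilon^4}{p_1}\cdot\frac{\Lambda}{\epsilon^2}\asymp\frac\Lambda d .$$
For the first term, use
$$\frac1{|A_\alpha|^2+|B_\alpha|^2}\le\frac{1+\epsilon^2/|B_\alpha|^2}{|A_\alpha|^2+\epsilon^2}.$$
The right side has mean $O(\Lambda)$. The Cauchy–Schwarz inequality now proves the first assertion.

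Suppose $\alpha$ is supported on $\{1,2\}$. By independence of the $G_t$ and $Z_t$, the second moment of the first term in (C.3) is at most a constant times
$$\mathbb E\frac{(1+|G_1|+|G_2|)^6}{|A_\alpha|^2+\epsilon^2}\ \cdot\ \mathbb E\big[(\Xi_1+\Xi_2)^2(1+\epsilon^2/|B_\alpha|^2)\big].$$
The second factor is $O(1/d)$. In the first, rotate $(G_1,G_2)$ so that one component is $G=\alpha_1G_1+\alpha_2G_2$, and integrate out the other. This factor is then at most a constant times $\mathbb E\{(1+|G|^6)/(|G|^2+\epsilon^2)\}\lesssim\Lambda$. ∎

**Lemma C.6.** Let $\psi_t$ be as in the proof of Theorem 3.2. Then $|\psi_1|\asymp\Psi$ pointwise, with deterministic constants, and
$$1+\frac1T\sum_t|\psi_t|^2\asymp_p q .$$

*Proof.* Use orthonormal coordinates of $\mathbb R^k$ in which $A$ has independent entries, with variances $v_i\asymp1$. For fixed $x\in\mathbb R^k$ and $\beta>0$, put $y=x-\beta A$. Write $(|y|^2+\epsilon^2)^{-1}=\int_0^\infty e^{-z(|y|^2+\epsilon^2)}dz$. Gaussian integration gives
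$$\mathbb E\frac{y_i}{|y|^2+\epsilon^2}=x_i\int_0^\infty\frac{e^{-z\epsilon^2}}{\mu_i}\prod_{l=1}^k\mu_l^{-1/2}e^{-zx_l^2/\mu_l}\,dz,\qquad \mu_l=1+2z\beta^2v_l .$$
Put $b=|x|^2+\beta^2+\epsilon^2$. The integrand is bounded below by a positive constant for $z\le1/b$. For the upper bound, put $\mu=1+z\beta^2\asymp\mu_l$ and use $e^{-u}\lesssim(1+u)^{-3/2}$. The integrand is at most a constant times
$$\mu^{-3/2}\big(1+z\epsilon^2+z|x|^2/\mu\big)^{-3/2}\le(1+zb)^{-3/2}.$$
So the integral has order $1/b$.

Now take $x=\alpha_{12}A_1$ and $\beta=\alpha_{21}$, multiply by $\alpha_{12}$, and integrate over $s_2$. Each coordinate of $\psi_1$ equals the corresponding coordinate of $A_1$ times a positive number of order
$$\mathbb E\Big[\big\{|A_1|^2+\epsilon^2+(1+\epsilon^2)s_2^2/s_1^2\big\}^{-1}\ \Big|\ G_1,s_1\Big].$$
This proves $|\psi_1|\asymp\Psi$.

It remains to show that $1+T^{-1}\sum_t\Psi_t^2\asymp_pq$ for i.i.d. copies $\Psi_t$ of $\Psi$. Write $\Psi=\Psi(s_1,|G_1|)$, and recall $f$ from Appendix A. For $\lambda\ge1$,
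$$\Psi(s,r)\le\min\{1/r,\ \lambda\Psi(s,\lambda r)\}.$$
On the unit ball, the density of $\lambda G_1$ is at most a constant times $\lambda^{-k}$ times the density of $G_1$. Splitting at $|G_1|=1/\lambda$ and using (S.1) therefore gives, for all $x>0$,
$$f(\lambda x)\lesssim L_k(\lambda)+\lambda^{2-k}f(x)\lesssim\lambda f(x).\tag{C.4}$$

Take $x=\sqrt{Tq}$, so that $f(x)=q$. Put $\hat f(y)=1+T^{-1}\sum_t\min(\Psi_t^2,y^2)$. By (C.4) and Markov's inequality,
$$\mathbb P\big(\max_t\Psi_t>\lambda x\big)\le\frac{Tf(\lambda x)}{\lambda^2x^2}\lesssim\frac1\lambda,\qquad \mathbb P\big\{\hat f(\lambda x)>\lambda^2q\big\}\lesssim\frac1\lambda .$$
Hence $\hat f(\infty)=O_p(q)$.

For the lower bound, take $y=x/\lambda$. Then (C.4) gives $f(y)\gtrsim q/\lambda$, and
$$\frac{\operatorname{Var}\hat f(y)}{f(y)^2}\le\frac{y^2}{Tf(y)}\lesssim\frac1\lambda .$$
So $\hat f(\infty)\ge\hat f(y)\ge f(y)/2\gtrsim q/\lambda$ with probability $1-O(1/\lambda)$. Since $\lambda$ is arbitrary, $q/\hat f(\infty)=O_p(1)$. ∎
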